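# Label Smoothing Makes Deep $k$-NN Out-of-Distribution Detection Consistent in Every Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep $k$-NN detectors flag an input when a classifier embeds it far from the training data. Their existing guarantees assume that training keeps out-of-distribution (OOD) inputs away from that data. We prove that label smoothing forces this separation, for networks made of an infinitely wide kernel backbone and a trained bias-free ReLU head of any depth. With the Laplace kernel and any disjoint compact classes, the ROC-AUC of the $k$-NN radius tends to $1$ in every layer, against every OOD distribution that has a density and avoids the classes. This includes the single logit of a binary classifier. The same holds for the deep ReLU neural tangent kernel on lower-dimensional data. When OOD inputs contain some isotropic noise, the number of samples needed does not depend on the input dimension, although $k$-NN on the inputs can need exponentially many. With hard labels, every maximum-margin network can leave all embedding-based detectors arbitrarily close to chance.

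## 1 Introduction

A classifier used in medicine, fraud screening or system monitoring will meet inputs unlike its training data, and it should recognize them. Classically this is the problem of support estimation. Distances to the training sample solve it consistently (Devroye & Wise, 1980), but they become uninformative in high dimension.

Modern detectors therefore measure distances between a classifier's embeddings (Bahri et al., 2021; Sun et al., 2022). It is unclear why this should work. The embedding has low dimension, so it identifies many inputs with one another, and the training loss never sees an OOD example. Li et al. (2025) argue that the resulting errors are irreducible, since a classifier has no reason to learn what distinguishes its data from everything else.

Bahri et al. (2021) found that label smoothing improves the $k$-NN detector. Building on Müller et al. (2019), they offered an explanation that we paraphrase as follows.

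**Hypothesis 1** (Label Smoothed Embedding Hypothesis). *Label smoothing shrinks distances between embeddings, and it shrinks distances within a class more than distances between classes.*

Their analysis postulates a map that contracts in-distribution points more strongly than OOD points. The main question was thus left open: does training produce such a map, or does it pull OOD points into the class clusters too?

We answer this question for wide networks. Label smoothing asks the logits to *equal* a fixed vector on each class, whereas hard labels impose only inequalities. A wide network is flexible enough to meet the equalities on the data. Away from the data it is too rigid to meet them on any set of positive volume.

Our contributions are the following.

- We prove that with label smoothing the $k$-NN detector is consistent in every layer (Theorem 1). Nothing is assumed about the geometry of the learned embeddings, and OOD points may come arbitrarily close to the data.
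- We prove a finite-sample bound in which the input dimension does not appear (Theorem 2). It applies to problems where $k$-NN on the inputs needs exponentially many samples (Proposition 2).
- We show that both results fail with hard labels, for every head architecture and every score computed from the embeddings (Theorem 3).

## 2 Algorithm

The training set consists of $n$ i.i.d. pairs $(x_j,y_j)$ with labels in $\{1,\dots,K\}$, $K\ge2$. We write $X$ for its inputs.

**Definition 1.** The *$k$-NN radius* $r_k(z;Z)$ is the distance from $z$ to its $k$-th nearest point in $Z$, counted with multiplicity.

**Network.** Let $\kappa$ be a kernel with $\kappa(x,x)=1$ and reproducing kernel Hilbert space (RKHS) $\mathcal H$. We consider two choices.

- **(L)** The Laplace kernel $e^{-|x-x'|}$ on $\mathbb R^d$.
- **(N)** The normalized neural tangent kernel (Jacot et al., 2018) of a fully connected ReLU network with at least two hidden layers, on the sphere $\mathbb S^{d-1}$, $d\ge3$. We use the form in Bietti & Bach (2021).

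The network has $M\ge2$ layers:
$$g_1=(u_1,\dots,u_{m_1})\in\mathcal H^{m_1},\qquad g_i=\mathrm{ReLU}(W_ig_{i-1})\quad(1<i<M),\qquad g_M=W_Mg_{M-1}\in\mathbb R^K .$$
We call $g_1$ the *backbone* and the rest the *head*. All widths lie between $K$ and $m$. The softmax ignores constant shifts, so we take the columns of $W_M$ to sum to zero. The parameters $\theta$ have norm
$$\|\theta\|^2=\sum_l\|u_l\|_{\mathcal H}^2+\sum_i\|W_i\|_F^2 .$$
The backbone models an infinitely wide network in the kernel regime whose output starts at zero. The head is not linearized, and all the embeddings $g_1,\dots,g_M$ are learned.

**Training.** Fix a smoothing amount $\alpha\in(0,1)$ and let $q_y=(1-\alpha)\mathbf e_y+(\alpha/K)\mathbf 1$. Up to an additive constant, the label smoothed cross-entropy is
$$\hat L(\theta)=\frac1n\sum_{j=1}^n\ell(g_M(x_j),y_j),\qquad \ell(z,y)=\mathrm{KL}\big(q_y\,\|\,\mathrm{softmax}(z)\big).$$
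Among logits that sum to zero, $\ell(\cdot,y)$ vanishes only at
$$c_y=\tau(\mathbf e_y-\mathbf 1/K),\qquad \tau=\log\big(1+K(1-\alpha)/\alpha\big)>0 .$$

**Detection.** The score of layer $i$ is $R_i(x)=r_k(g_i(x);g_i(X))$. Bahri et al. (2021) threshold a sum of these scores with data-dependent positive weights.

Let $x_{\rm in}$ be a fresh in-distribution input and $x_{\rm out}$ an OOD input, independent of each other and of training. We bound
$$\mathrm{Err}=\mathbb P\Big(\min_iR_i(x_{\rm out})\le\max_iR_i(x_{\rm in})\Big),$$
where the probability includes the training set. Each single layer, and each positively weighted sum of layers, has expected ROC-AUC at least $1-\mathrm{Err}$.

## 3 Theoretical Results

Our results apply to any training procedure that reaches small loss with bounded norm. All proofs are in the Appendix.

### 3.1 Consistency result

We need the classes to be separated. Their shapes are arbitrary, and the in-distribution data need not have a density.

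**Assumption 1** (Separated classes). Each class has positive probability, and the class supports $\mathcal X_1,\dots,\mathcal X_K$ are compact and disjoint. We write $\mathcal X$ for their union.

**Theorem 1.** *Suppose that Assumption 1 holds. For kernel (N), suppose also that $\mathcal X$ has zero $(d-2)$-dimensional Hausdorff measure. Suppose that training returns a network such that*

- *$\|\theta\|\le B$, with $B$ independent of $n$;*
- *$\hat L(\theta)\le\eta_n$, with $\eta_n\to0$;*
- *each backbone coordinate lies in the span of $\kappa(\cdot,x_1),\dots,\kappa(\cdot,x_n)$.*

*Let $k/n\to0$. Let $x_{\rm out}$ have any density on the input space, with $\mathbb P(x_{\rm out}\in\mathcal X)=0$. Then:*

*(a) In-distribution embeddings contract. In probability,*
$$\max_y\sup_{x\in\mathcal X_y}|g_M(x)-c_y|\to0\qquad\text{and}\qquad\max_iR_i(x_{\rm in})\to0 .$$

*(b) OOD embeddings stay away from the training set in every layer:*
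$$\lim_{\varepsilon\to0}\ \limsup_{n\to\infty}\ \mathbb P\big(\min_iR_i(x_{\rm out})\le\varepsilon\big)=0 .$$

*Consequently $\mathrm{Err}\to0$.*

Thus the ratio of OOD to in-distribution radii, which Bahri et al. study under their postulated contraction, tends to infinity for the trained network. Their default $k=1$ is covered. When $K=2$, a single real-valued output separates the support from almost every other point of $\mathbb R^d$, including the points of cavities enclosed by one class.

Standard training procedures meet the three conditions.

**Corollary 1.** *Under Assumption 1, some network has $g_M=c_y$ on $\mathcal X_y$ for all $y$. Let $B_*$ be its norm.*

1. *Every minimizer of $\hat L+\lambda_n\|\theta\|^2$, with $0<\lambda_n\to0$, meets the conditions with $B=B_*$ and $\eta_n=\lambda_nB_*^2$. Every minimum-norm network with $\hat L=0$ meets them with $B=B_*$ and $\eta_n=0$.*
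2. *Let $M=2$, freeze $W_2=I-\mathbf 1\mathbf 1^\top/K$, and take $B_*$ for this head. Gradient flow on the backbone, started at zero and run for time $t_n\to\infty$, meets them with $B=2B_*$ and $\eta_n=B_*^2/(2t_n)$.*

*In the setting of Theorem 1, the networks of item 1 with $M=2$ also satisfy Hypothesis 1 in the penultimate layer. The diameters of the sets $g_1(\mathcal X_y)$ tend to zero in probability, while the distances between them stay bounded below.*

Theorem 1 does not rely on randomness in the network. If a plain wide ReLU network keeps its random initialization, a simpler argument handles its logits with no restriction on the dimension of $\mathcal X$.

**Proposition 1.** *Train the infinitely wide ReLU network underlying (N), with $K$ outputs and standard Gaussian initialization, to convergence by gradient flow on $\hat L$. Suppose that Assumption 1 holds and $k/n\to0$. Then the expected ROC-AUC of the $k$-NN radius of the centered logits tends to $1$ whenever $\mathbb P(x_{\rm out}\in\mathcal X)=0$.*

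### 3.2 Dimension-free result

Consistency does not yet explain why embeddings are preferable to raw inputs. For that we give a finite-sample bound. In the spirit of smoothed analysis, OOD points may be placed anywhere and are then perturbed.

**Assumption 2** (Perturbed OOD inputs). We have $x_{\rm out}=x'+tU$, where $x'$ has an arbitrary distribution on $\mathbb R^d$. Given $x'$, the vector $U$ is uniform on the unit sphere of some $p$-dimensional subspace. The length $t$ is independent of $(x',U)$, lies in $[a,b]\subset(0,\infty)$, and has density at most $\rho$.

**Theorem 2.** *Use kernel (L) and suppose that Assumption 2 holds. If training returns any network with $\|\theta\|\le B$ and $\hat L(\theta)\le\eta$, then for all $1\le k\le n$,*
$$\mathrm{Err}\le C\rho\left(\frac kn+\frac1{\sqrt n}+\frac{n\eta}k+e^{-p}\right)^{\gamma}.$$
*The constants $C,\gamma>0$ depend only on $B,m,M,\alpha,a,b$.*

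With $k=1$ and weight decay $n^{-2}$, the error is $O(n^{-\gamma/2}+e^{-\gamma p})$. The data enter only through the norm $B_*$ needed to fit the smoothed labels. Neither their ambient nor their intrinsic dimension appears. The exponent $\gamma$ is small but explicit, and $1/\gamma$ is polylogarithmic in $B$.

One may take $x'$ to be in-distribution, so small random corruptions are detected. This also shows that bounded $B_*$ is a real restriction in high dimension, since it excludes data that already contain such noise. The next result shows that it still allows problems that are hard for $k$-NN on the inputs.

**Proposition 2.** *Let class $y\in\{1,2\}$ be uniform on the sphere of radius $y$ about the origin of $\mathbb R^d$. Let $x_{\rm out}=tU$, with $p=d$ and $t$ uniform on $[1/4,1/2]$. For kernel (L), $B_*$ can be taken bounded as $d\to\infty$. For every $k$, the input-space score $r_k(x;X)$ has expected ROC-AUC at most $2ne^{-d/200}$.*

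### 3.3 Performance without label smoothing

The *margin* at $(x,y)$ is $g_M(x)_y-\max_{y'\ne y}g_M(x)_{y'}$. A *maximum-margin network* minimizes $\|\theta\|$ subject to all training margins being at least $1$. Up to scale, these are the limits of hard-label training as weight decay vanishes (Wei et al., 2019). They are the hard-label counterparts of the minimum-norm networks in Corollary 1.

**Theorem 3.** *Use kernel (L). Fix any head architecture, any $K\ge2$, and $\delta\in(0,1)$. For every $d\ge4$ there are in-distribution and OOD laws on $\mathbb R^d$ with the following properties.*

1. *They satisfy the distributional assumptions of Theorems 1 and 2, with $p=d$ and with $B_*,a,b,\rho$ independent of $d$.*
2. *With probability at least $1-3Ke^{-\delta n/(3K)}$, for every maximum-margin network, the laws of $(g_1,\dots,g_M)(x_{\rm in})$ and $(g_1,\dots,g_M)(x_{\rm out})$ are within total variation distance $\delta$.*

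On this event, no score computed from the embeddings has ROC-AUC above $1/2+\delta$, even if it is designed with knowledge of the OOD law. On the same data and architecture, any $\alpha\in(0,1)$ gives ROC-AUC tending to $1$.

## 4 Related Work

**Out-of-Distribution Detection.** The analyses of Bahri et al. (2021) and Sun et al. (2022) start from a model of where OOD points lie in the embedding space. Liu et al. (2020) keep those points apart by constraining the network to preserve distances. Fang et al. (2022) study PAC learnability of OOD detection, and Li et al. (2025) document features in which OOD inputs are indistinguishable. Theorem 3 exhibits that failure for hard labels. To our knowledge, Theorem 1 is the first result deriving consistency against all OOD densities from the training of a classifier's fixed-dimensional embeddings. Proposition 1 adapts the idea of fitting a random prior network (Burda et al., 2019; Ciosek et al., 2020; Zanger et al., 2026).

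**Label Smoothing.** Müller et al. (2019) observed the tight class clusters. Zhou et al. (2022) and Guo et al. (2024) analyze them with the embeddings treated as free variables, a model that contains no test or OOD inputs. Beck et al. (2026) show for linear classifiers that smoothing replaces margin maximization by clustering around finite logits. That distinction is also our starting point. Lee & Cheon (2020) report that smoothing can hurt confidence-based detection, which is a different score from the one studied here.

**Support Estimation Theory.** Bodesheim et al. (2013) detect novelties by mapping each class to one point with a kernel method. Deep SVDD (Ruff et al., 2018) contracts a single class with a network, and removes biases to prevent a trivial solution. These are the closest algorithmic precedents. De Vito et al. (2014) prove that the Laplace kernel supports consistent set estimation, using its full infinite-dimensional feature map. We use only a few outputs trained for classification.

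Our proofs use the antilocality of $(1-\Delta)^{1/2}$ (Reeh & Schlieder, 1961; Segal & Goodman, 1965; Murata, 1973). Reducing a dimension-free sublevel estimate to one complex variable follows Nazarov et al. (2003). That kernel functions have small high-degree components in high dimension is familiar from Ghorbani et al. (2021).

## 5 Discussion and Conclusion

### 5.1 What about other architectures?

Theorem 1 is false if the head has biases. Take a bounded-norm backbone that interpolates the one-hot labels, and apply $s\mapsto\mathrm{ReLU}(3s-1)-\mathrm{ReLU}(3s-2)$ to each coordinate. The result is constant on a neighborhood of fixed radius around each training point, so OOD points there are missed.

Our proofs do not cover backbones trained outside the kernel regime, or overlapping classes. We prove collapse of each class to a point only for the logits and for the embedding beneath a linear classifier. In the other layers we prove that in-distribution $k$-NN radii vanish while OOD radii do not, which is what detection requires.

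### 5.2 Conclusion

For wide networks with bias-free heads, the separation that deep $k$-NN detectors rely on follows from training with label smoothing. It holds in every layer, it can be reached with a dimension-free number of samples, and it can fail completely with hard labels.

# Appendix

## A Proofs

We may assume $B\ge1$. Put $\Lambda=B^M$. If $\|\theta\|\le B$, then $|g_1(x)|\le B$ and $|g_M(x)|\le\Lambda$, and the map from any layer to a later one is $\Lambda$-Lipschitz. Constants $C$ depend only on $B,m,M,\alpha,a,b$.

The Hessian of $\ell(\cdot,y)$ at $z$ is the covariance matrix of the categorical distribution $\mathrm{softmax}(z)$. On sum-zero vectors it is bounded below by the smallest softmax probability. Hence
$$|z-c_y|^2\le C\,\ell(z,y)\qquad\text{for all sum-zero $z$ with }|z|\le\Lambda. \tag{1}$$

We use the following facts about the kernels.

- For (L), the Fourier transform of $e^{-|x|}$ is a multiple of $(1+|\xi|^2)^{-(d+1)/2}$. So $\mathcal H$ is the Sobolev space of order $(d+1)/2$, with inner product a multiple of $\langle(1-\Delta)^{(d+1)/2}u,v\rangle$.
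- For (N), $\kappa$ is a power series in $x\cdot x'$ with nonnegative coefficients summing to $1$. Its eigenvalue on spherical harmonics of degree $j$ is of exact order $j^{-d}$ as $j\to\infty$ (Bietti & Bach, 2021, Corollary 3). The monomial of degree $r$ contributes positively to this eigenvalue exactly when $r-j$ is even and nonnegative, so all eigenvalues are positive. Thus $\mathcal H$ is the Sobolev space of order $d/2$ on the sphere.

In both cases $\mathcal H$ contains all smooth compactly supported functions.

### A.1 Bounds on the $k$-NN radius

**Lemma 1** (In-distribution radius). *If $\|\theta\|\le B$ and $0<\varepsilon\le1$, then*
$$\mathbb P\big(\max_iR_i(x_{\rm in})>\varepsilon\big)\le C\varepsilon^{-(m+1)}\big(k/n+n^{-1/2}\big).$$

*Proof.* Let $\delta=\varepsilon/(3\Lambda)$. Since $R_i\le\Lambda R_1$, it suffices to bound $\mathbb P(R_1(x_{\rm in})>3\delta)$. Cover the ball of radius $B$ in $\mathbb R^{m_1}$ by at most $(3B/\delta)^m$ balls of radius $\delta$.

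Fix one such ball $A$. Let $\psi$ be a $(1/\delta)$-Lipschitz function into $[0,1]$ that equals $1$ on $A$ and vanishes outside the concentric ball of radius $2\delta$. Define
$$D=\sup_{\|g\|\le B}\Big(\mathbb E\,\psi(g(x_{\rm in}))-\frac1n\sum_j\psi(g(x_j))\Big),$$
where $g$ ranges over backbones. Taking $g=0$ shows that $D\ge0$. Symmetrization and the vector-contraction inequality (Maurer, 2016) give, with independent signs $\epsilon_{jl}$,
$$\mathbb ED\le\frac{2\sqrt2}{\delta n}\,\mathbb E\sup_{\|g\|\le B}\sum_{j,l}\epsilon_{jl}\,g(x_j)_l\le\frac{2\sqrt2B\sqrt m}{\delta\sqrt n}.$$

Suppose that some $x$ has $g_1(x)\in A$ and $R_1(x)>3\delta$. Then fewer than $k$ training embeddings lie in the doubled ball. So, given the trained network, $g_1(x_{\rm in})\in A$ has probability at most $k/n+D$. Summing over the cover and taking expectations proves the lemma. ∎

Let $\zeta$ be the $k$-th largest of the training residuals $|g_M(x_j)-c_{y_j}|$. The next lemma is where smoothing and the absence of biases are used.

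**Lemma 2** (Reduction to level sets). *If $\|\theta\|\le B$, there is a set $\mathcal U$ of at most $2^{mM}$ linear combinations of the backbone coordinates, each of norm at most $B'=\max(1,K\Lambda/\tau)$, such that for all $x$ and $\varepsilon$,*
$$\min_iR_i(x)\le\varepsilon\quad\Longrightarrow\quad\min_{u\in\mathcal U}|u(x)-1|\le\frac K\tau(\Lambda\varepsilon+\zeta).$$

*Proof.* If $R_i(x)\le\varepsilon$, then $k$ training points have logits within $\Lambda\varepsilon$ of $g_M(x)$. One of them has residual at most $\zeta$. So $|g_M(x)-c_y|\le\Lambda\varepsilon+\zeta$ for some $y$.

The head has at most $2^{m(M-2)}$ activation patterns. On each, the first logit equals $w\cdot g_1(x)$ for a fixed $w$ with $|w|\le B^{M-1}$. The first coordinate $c$ of $c_y$ is either $\tau(1-1/K)$ or $-\tau/K$, so $|c|\ge\tau/K$. Take $\mathcal U$ to consist of all the functions $w\cdot g_1/c$. ∎

### A.2 Consistency

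Let $\mathcal H_{\mathcal X}$ be the closed span of $\{\kappa(\cdot,x):x\in\mathcal X\}$. It is the orthogonal complement of the functions vanishing on $\mathcal X$.

**Lemma 3** (Rigidity off the support). *Under the assumptions of Theorem 1 on $\kappa$ and $\mathcal X$, the set $\{x\notin\mathcal X:u(x)=1\}$ has measure zero for every $u\in\mathcal H_{\mathcal X}$.*

*Proof.* Let $\Omega$ be the complement of $\mathcal X$ for (L), and of $\mathcal X\cup(-\mathcal X)$ for (N). Fix $x_0\in\Omega$. Choose a smooth compactly supported $\chi$ that equals $1$ on $\mathcal X$ and vanishes near $x_0$, and also near $-x_0$ for (N).

For $x$ near $x_0$, the function $(1-\chi)\kappa(\cdot,x)$ lies in $\mathcal H$ and vanishes on $\mathcal X$. Hence $u(x)=\langle u,\chi\kappa(\cdot,x)\rangle_{\mathcal H}$. The kernel is jointly real analytic near $\mathrm{supp}\,\chi\times\{x_0\}$. So $x\mapsto\chi\kappa(\cdot,x)$ is analytic with values in $C^r$ for every $r$, and therefore with values in $\mathcal H$. Thus $u$ is real analytic on $\Omega$.

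Suppose that the level set has positive measure. For (N), note that $-\mathcal X$ is null. By analyticity, $u\equiv1$ on some component of $\Omega$.

*Kernel (N).* A closed set of zero $(d-2)$-dimensional measure has a connected and dense complement in $\mathbb S^{d-1}$. So $u\equiv1$ on the sphere. Take a smooth nonzero $\varphi\ge0$ that vanishes on $\mathcal X$. Constants are eigenfunctions of $\kappa$, so $\langle1,\varphi\rangle_{\mathcal H}$ is a positive multiple of $\int\varphi>0$. This contradicts $u\in\mathcal H_{\mathcal X}$.

*Kernel (L).* Let $O\subset\Omega$ be an open ball on which $u=1$. Since $u$ is orthogonal to test functions supported in $O$, the distribution $\mu=(1-\Delta)^{(d+1)/2}u$ vanishes on $O$. If $d$ is odd, this operator is a differential operator, so $\mu=1$ on $O$. That is a contradiction.

If $d$ is even, let $w=(1-\Delta)^{d/2}u$. Then $w=1$ and $(1-\Delta)^{1/2}w=0$ on $O$. Let $v=w*\partial_1\varphi$, where $\varphi\ne0$ is smooth and supported in a small ball about the origin. Then $v$ lies in every Sobolev space, and both $v$ and $(1-\Delta)^{1/2}v$ vanish on a smaller ball $O'$.

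The function $V(\cdot,t)=e^{-t(1-\Delta)^{1/2}}v$ is smooth for $t\ge0$ and solves
$$\partial_t^2V+\Delta V-V=0 .$$
Both $V$ and $\partial_tV$ vanish on $O'\times\{0\}$. Extending $V$ by zero to $O'\times(-\infty,0]$ therefore gives a weak solution on a connected open set. Solutions of this elliptic equation are analytic, so $V\equiv0$ and $v=0$.

Now $\hat v=i\xi_1\hat\varphi\hat w$, where $\hat w$ is a function and $\hat\varphi\ne0$ almost everywhere. So $w=0$, contradicting $w=1$ on $O$. ∎

**Proof of Theorem 1.** (a) The second limit follows from Lemma 1. For the first, fix $\delta>0$. Cover each $\mathcal X_y$ by finitely many nonempty relatively open sets, within each of which $\|\kappa(\cdot,x)-\kappa(\cdot,x')\|_{\mathcal H}\le\delta$.

Each of these sets has positive probability. So for some $c>0$, with probability tending to $1$, each contains at least $cn$ training points. One of those points has loss at most $\eta_n/c$. By (1),
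$$\max_y\sup_{x\in\mathcal X_y}|g_M(x)-c_y|\le\Lambda\delta+C\sqrt{\eta_n/c}.$$
Since $\delta$ is arbitrary, this proves (a). In particular, $\zeta\to0$ in probability.

(b) Define
$$\omega(\varepsilon)=\sup\big\{\mathbb P(|u(x_{\rm out})-1|\le\varepsilon):u\in\mathcal H_{\mathcal X},\ \|u\|_{\mathcal H}\le B'\big\}.$$
We claim that $\omega(\varepsilon)\to0$ as $\varepsilon\to0$. Otherwise there are $\delta>0$ and functions $u_j$ in this ball such that each event $\{|u_j(x_{\rm out})-1|\le1/j\}$ has probability at least $\delta$.

Pass to a subsequence converging weakly, and hence pointwise, to some $u\in\mathcal H_{\mathcal X}$. With probability at least $\delta$, infinitely many of the events occur, and then $u(x_{\rm out})=1$. This contradicts Lemma 3, because $x_{\rm out}$ has a density and avoids $\mathcal X$.

The set $\mathcal U$ of Lemma 2 lies in $\mathcal H_{\mathcal X}$ and is independent of $x_{\rm out}$. Therefore
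$$\mathbb P\big(\min_iR_i(x_{\rm out})\le\varepsilon\big)\le\mathbb P(\zeta>\varepsilon)+2^{mM}\,\omega\big(K(\Lambda+1)\varepsilon/\tau\big),$$
which proves (b). Finally, for every $\varepsilon>0$,
$$\mathrm{Err}\le\mathbb P\big(\max_iR_i(x_{\rm in})>\varepsilon\big)+\mathbb P\big(\min_iR_i(x_{\rm out})\le\varepsilon\big). \tag{2}$$
Let $n\to\infty$ and then $\varepsilon\to0$. ∎

**Proof of Corollary 1.** Choose $\varphi_y\in\mathcal H$ equal to $1$ on $\mathcal X_y$ and $0$ on the other classes. Use the backbone $(\varphi_1,\dots,\varphi_K,0,\dots,0)$. Let the hidden layers copy the first $K$ coordinates, and let $W_M$ send $\mathbf e_y$ to $c_y$. This network has $g_M=c_y$ on $\mathcal X_y$. For the frozen head of item 2, use the backbone $g^*=\sum_y\varphi_yc_y$.

*Item 1.* Projecting the backbone coordinates onto the span of the $\kappa(\cdot,x_j)$ preserves their training values. It strictly reduces the norm unless they already lie in that span. So the problem is finite-dimensional, minimizers exist, and they satisfy the span condition. Comparison with the network above gives $\hat L+\lambda_n\|\theta\|^2\le\lambda_nB_*^2$, and both bounds follow. The minimum-norm case is the same.

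*Item 2.* The gradient lies in the span, and $\hat L$ is convex in the backbone. The flow $g^t$ therefore satisfies
$$\frac{d}{dt}\,\frac12\|g^t-g^*\|^2\le-\hat L(g^t).$$
Thus $\|g^t\|\le2\|g^*\|$. The loss is nonincreasing, so also $t\hat L(g^t)\le\|g^*\|^2/2$.

*Penultimate layer.* For a minimizer with $M=2$, the backbone takes values in the row space of $W_2$, since projecting onto that space would otherwise reduce the norm. Form a matrix whose columns are the embeddings of one point from each class. It has norm at most $B\sqrt K$. By Theorem 1(a), its product with $W_2$ tends to $\tau(I-\mathbf 1\mathbf 1^\top/K)$.

So, with probability tending to $1$, $W_2$ has rank $K-1$ and nonzero singular values in $[\tau/(2B\sqrt K),B]$. Distances in $g_1$ and $g_2$ are then comparable up to constants, and the claim follows from Theorem 1(a). ∎

**Proof of Proposition 1.** At infinite width, the outputs start as independent centered Gaussian processes with a covariance $\Sigma$. They then follow kernel gradient flow for the tangent kernel $\Theta$, a multiple of $\kappa$ (Jacot et al., 2018). The kernel $\Theta-\Sigma$ is positive semidefinite. The eigenvalues of $\Sigma$ have order $j^{-d-2}$ (Bietti & Bach, 2021, Corollary 2), so, as for $\kappa$, its RKHS contains all smooth functions.

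The loss is strictly convex and coercive in the centered logits at the distinct training inputs. These logits therefore converge to the $c_{y_j}$. If $z_0$ denotes the initial centered logits, the trained ones are
$$z(x)=\sum_jw_j(x)c_{y_j}+\Big(z_0(x)-\sum_jw_j(x)z_0(x_j)\Big),$$
where the $w_j(x)$ are the weights of kernel interpolation with $\Theta$. With probability tending to $1$, each class has at least $k$ training points, and the $k$-NN radius is then $\min_y|z(x)-c_y|$.

Given the sample, the bracket is a centered Gaussian with covariance $v_n(x)(I-\mathbf 1\mathbf 1^\top/K)$. Writing $\Sigma_x=\Sigma(\cdot,x)$ and $\Theta_x=\Theta(\cdot,x)$, we have
$$v_n(x)=\Big\|\Sigma_x-\sum_jw_j(x)\Sigma_{x_j}\Big\|_\Sigma^2\le\Big\|\Theta_x-\sum_jw_j(x)\Theta_{x_j}\Big\|_\Theta^2\le\min_j\|\Theta_x-\Theta_{x_j}\|_\Theta^2=:s_n(x)^2 .$$
For $x\in\mathcal X_y$ we have $s_n(x)\to0$ almost surely. The first sum in $z(x)$ interpolates $g^*$, so it is within $\|g^*\|_\Theta\,s_n(x)$ of $c_y$. Hence the radius at $x_{\rm in}$ tends to zero in probability.

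For $x\notin\mathcal X$, take a smooth $\varphi$ that vanishes on $\mathcal X$ and has $\varphi(x)=1$. Cauchy–Schwarz gives $v_n(x)\ge\|\varphi\|_\Sigma^{-2}$ for all $n$. So the radius at $x$ is at most $\varepsilon$ with probability $O(\varepsilon\|\varphi\|_\Sigma)$, uniformly in $n$. Dominated convergence over $x_{\rm out}$ and the argument of (2) finish the proof. ∎

### A.3 The dimension-free bound

We show that, along almost every ray, a function in the Laplace RKHS is exponentially close to a decaying holomorphic function. Such a function cannot stay near $1$ for long. Let $\Gamma=\{t\in\mathbb C\setminus\{0\}:|\arg t|<\pi/6\}$.

**Lemma 4** (Random rays). *Let $u$ have norm at most $B$ in the Laplace RKHS on $\mathbb R^p$, and let $J=\lfloor p/128\rfloor\ge1$. For all unit vectors $v$ outside a set of uniform measure at most $(J+1)2^{-J}$, there is a holomorphic function $F_v$ on $\Gamma$ such that*
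$$|F_v(t)|\le8Be^{-|t|/4}\quad(t\in\Gamma),\qquad|u(tv)-F_v(t)|\le B2^{-J}\quad(t>0).$$

*Proof.* There is a probability measure $\nu$ on $(0,\infty)$ with $e^{-r}=\int e^{-sr^2}\nu(ds)$ for all $r\ge0$. For unit vectors $v,v'$ and $t,t'\ge0$, expanding the Gaussian gives
$$\kappa(tv,t'v')=\sum_{j\ge0}\int\phi_j(s,t)\,\phi_j(s,t')\,(v\cdot v')^j\,\nu(ds),\qquad\phi_j(s,t)=\frac{(2s)^{j/2}\,t^j\,e^{-st^2}}{\sqrt{j!}} .$$
This is a feature expansion of $\kappa$. Hence there are $T_j\in L^2(\nu;(\mathbb R^p)^{\otimes j})$ with $\sum_j\|T_j\|^2\le B^2$ and
$$u(tv)=\sum_{j\ge0}\int\phi_j(s,t)\,\langle T_j(s),v^{\otimes j}\rangle\,\nu(ds). \tag{3}$$
Put $\sigma_j(v)^2=\int\langle T_j(s),v^{\otimes j}\rangle^2\,\nu(ds)$.

*Step 1: the $\sigma_j$ are small in most directions.* Let $U$ be uniform on the unit sphere. For every tensor $T$ of order $r\ge1$,
$$\mathbb E\langle T,U^{\otimes r}\rangle^2\le|T|^2\,\mathbb E|U_1|^r\le|T|^2(r/p)^{r/2}. \tag{4}$$
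Indeed, the second-moment operator of $U^{\otimes r}$ has the same norm as the integral operator with kernel $(v\cdot v')^r$. Schur's test bounds this norm by $\mathbb E|U_1|^r$. The second inequality follows from $\mathbb EU_1^{2r}\le(2r-1)!!/p^r\le(r/p)^r$.

Apply (4) to $T_j(s_1)\otimes\dots\otimes T_j(s_q)$ and integrate over $s_1,\dots,s_q$. This gives
$$\mathbb E\,\sigma_j(U)^{2q}\le B^{2q}(jq/p)^{jq/2}.$$
For $1\le j\le J$, take $q=\lceil J/j\rceil$, so that $J\le jq\le2J$. Markov's inequality gives
$$\mathbb P\big(\sigma_j(U)>B2^{-j}\big)\le(16jq/p)^{jq/2}\le2^{-J}.$$
By (4), we also have $\mathbb E\sum_{j>J}\sigma_j(U)^2\le B^2\,\mathbb E|U_1|^J\le B^28^{-J}$. Finally, $\sigma_0\le B$ always. So, outside a set of measure $(J+1)2^{-J}$,
$$\sigma_j(v)\le B2^{-j}\quad(0\le j\le J),\qquad\sum_{j>J}\sigma_j(v)^2\le B^24^{-J}.$$

*Step 2: truncation.* For such $v$, let $F_v(t)$ be the sum of the terms $j\le J$ in (3). For real $t$ we have $\sum_j\phi_j(s,t)^2=1$. Cauchy–Schwarz then gives $|u(tv)-F_v(t)|\le B2^{-J}$.

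On $\Gamma$ we have $\mathrm{Re}\,t^2\ge|t|^2/2$. With $y=s|t|^2$,
$$|\phi_j(s,t)|^2\le e^{-y}\frac{(2y)^j}{j!}=3^je^{-y}\frac{(2y/3)^j}{j!}\le3^je^{-y/3}.$$
So $F_v$ is holomorphic on $\Gamma$, and $\int|\phi_j(s,t)|^2\nu(ds)\le3^je^{-|t|/\sqrt3}$. By Cauchy–Schwarz,
$$|F_v(t)|\le B\sum_{j\ge0}(\sqrt3/2)^j\,e^{-|t|/(2\sqrt3)}\le8Be^{-|t|/4}.\qquad∎$$

The next lemma is a classical Cartan-type estimate. We include the proof to make the exponent explicit.

**Lemma 5** (One variable). *Let $F$ be holomorphic on $\Gamma$ with $|F(t)|\le8Be^{-|t|/4}$. Put $t_0=\max(b,4\log(16B))$ and $N=2(t_0/a)^3\log(18B)$. Then, for every $\varepsilon>0$, the set $\{t\in[a,b]:|F(t)-1|\le\varepsilon\}$ has length at most $C\varepsilon^{1/N}$.*

*Proof.* Set $w_0=t_0^3$, $h=w_0/a^3$ and $\beta=\log(18B)$, so that $N=2h\beta$. The function
$$G(w)=\frac{F(w^{1/3})-1}{9B}$$
is holomorphic in the right half-plane. It satisfies $|G|\le1$ and $|G(w_0)|\ge e^{-\beta}$.

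By Blaschke factorization, $|G|=|G_0|\prod_z|Q_z|$. Here $G_0$ has no zeros, $|G_0|\le1$, the product runs over the zeros $z$ of $G$ with multiplicity, and $Q_z(w)=(w-z)/(w+\bar z)$. For real $w>0$,
$$|Q_z(w)|^{-2}=1+E_z(w),\qquad E_z(w)=\frac{4w\,\mathrm{Re}\,z}{|w-z|^2}.$$
Call a zero *near* if it is within $a^3/2$ of $I=[a^3,w_0]$. Let $w\in I$.

A near zero has $\mathrm{Re}\,z\ge a^3/2$ and $|w_0-z|\le w_0$. So $E_z(w_0)\ge2/h$, and $-\log|Q_z(w_0)|\ge1/(2h)$. There are therefore at most $N$ near zeros. Each satisfies $|Q_z(w)|\ge|w-z|/(3w_0)$.

Any other zero has $|w_0-z|\le3h|w-z|$, so $E_z(w)\le9h^2E_z(w_0)$. Bernoulli's inequality gives $|Q_z(w)|\ge|Q_z(w_0)|^{9h^2}$. Harnack's inequality for $-\log|G_0|$ gives $|G_0(w)|\ge|G_0(w_0)|^h$. Combining these bounds,
$$|G(w)|\ge e^{-9h^2\beta}\prod_{z\ \rm near}\frac{|w-z|}{3w_0}.$$

Let $\delta=(e^{9h^2\beta}\varepsilon)^{1/N}$. If $\delta>1$ the claim is trivial. Otherwise, every $w\in I$ with $|G(w)|<\varepsilon$ is within $3w_0\delta$ of a near zero. These $w$ have total length at most $6Nw_0\delta$. The substitution $w=t^3$ has derivative at least $3a^2$ on $[a,b]$, which proves the lemma. ∎

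**Proof of Theorem 2.** Fix $u$ with $\|u\|_{\mathcal H}\le B'$, and condition on $x'$ and the subspace. Restrict $u(x'+\cdot)$ to that subspace. The restriction lies in the Laplace RKHS of $\mathbb R^p$ and has norm at most $B'$. Apply Lemmas 4 and 5 with $B'$ in place of $B$. For $0<\varepsilon\le1$ and $p\ge128$,
$$\mathbb P(|u(x_{\rm out})-1|\le\varepsilon)\le(J+1)2^{-J}+C\rho\,(\varepsilon+B'2^{-J})^{1/N}\le C\rho\,(\varepsilon+e^{-p})^{1/(200N)}. \tag{5}$$
The last step uses $\rho\ge1/(b-a)$ and $(J+1)2^{-J}\le Ce^{-p/200}$. After enlarging $C$, the final bound is trivial when $\varepsilon>1$ or $p<128$.

Let $\xi=k/n+n^{-1/2}+n\eta/k+e^{-p}$. We may assume $\xi\le1$. Put $\varepsilon=\xi^{1/(m+2)}$. By Lemma 1, the first term of (2) is at most $C\varepsilon$.

The $k$-th largest training loss is at most $n\eta/k$, so (1) gives $\zeta\le C\sqrt\xi\le C\varepsilon$. By Lemma 2 and a union bound with (5), the second term of (2) is at most $C\rho\,\varepsilon^{1/(200N)}$. The theorem follows with
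$$\gamma=\frac1{200N(m+2)}.\qquad∎$$

**Proof of Proposition 2.** The functions $\kappa(\cdot,0)$ and $\mathbb E\,\kappa(\cdot,U)$ are radial and have norm at most $1$. At radii $1$ and $2$, the first takes the values $(e^{-1},e^{-2})$. The values of the second tend to $(e^{-\sqrt2},e^{-\sqrt5})$ as $d\to\infty$.

These two vectors are linearly independent. So, for large $d$, combinations with bounded coefficients give the functions $\varphi_1,\varphi_2$ in the proof of Corollary 1. This bounds $B_*$.

We have $\mathbb P(U_1>0.1)\le e^{-d/200}$. So, except with probability $2ne^{-d/200}$, every $x_j$ has cosine at most $0.1$ with $x_{\rm in}$ and at least $-0.1$ with $x_{\rm out}$. Then, for every $j$,
$$|x_{\rm out}-x_j|^2\le|x_j|^2+0.45<|x_j|^2+0.6\le|x_{\rm in}-x_j|^2 .$$
On this event $r_k(x_{\rm out};X)<r_k(x_{\rm in};X)$ for every $k$. ∎

### A.4 Hard labels

**Proof of Theorem 3.** We construct data for which a few points in a plane determine every maximum-margin network.

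*Step 1: a planar configuration.* Let $r=0.1$ and $D\ge1$. In the plane of the first two coordinates, place translates of one equilateral triangle of circumradius $r$, with centers $o_y=yD\mathbf e_1$ for $y=1,\dots,K$. Give the vertices of triangle $y$ the label $y$, and let $V$ be the set of all $3K$ vertices. We claim that, for some $D$, a maximum-margin network for $V$ has margin greater than $1$ at $(o_1,1)$.

By the projection argument of Corollary 1, every optimal backbone lies in the span of $\{\kappa(\cdot,v):v\in V\}$. Parametrize such a backbone by the matrix $Z$ with rows $Z_v=g_1(v)$. If $G_D$ is the Gram matrix of $V$, the objective is
$$\mathrm{tr}(Z^\top G_D^{-1}Z)+\sum_i\|W_i\|_F^2 .$$
The feasible set of pairs $(Z,W)$ is closed, nonempty and independent of $D$.

As $D\to\infty$, $G_D$ converges to an invertible block-diagonal matrix. Each $3\times3$ block has the simple top eigenvalue $\lambda_*=1+2e^{-\sqrt3r}$, with eigenvector $\mathbf 1$. The minimizers are bounded, and the objectives converge uniformly on bounded sets. So a subsequence of minimizers converges to a minimizer of the limiting problem.

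In the limiting problem, a triangle costs at least $\sum_v|Z_v|^2/\lambda_*$, summed over its vertices. Equality holds only if its three rows coincide. Replacing all three rows by the shortest one preserves feasibility and costs $3\min_v|Z_v|^2/\lambda_*$. So in every minimizer the three rows coincide.

Let $z$ be their common value for triangle 1. Along the subsequence,
$$g_1(o_1)=\kappa(o_1,V)\,G_D^{-1}Z\ \longrightarrow\ \frac{3e^{-r}}{1+2e^{-\sqrt3r}}\;z .$$
The factor exceeds $1.01$. The head is positively homogeneous and has margin at least $1$ at $z$. So the limiting margin at $(o_1,1)$ exceeds $1.01$, and the claim follows by continuity.

Fix such a $D$ and such a network $\theta^\circ$. Choose $0<b<r$ so that its margin for label 1 is at least $1$ on the closed ball of radius $b$ about $o_1$ in $\mathbb R^3\times\{0\}$. None of these choices depends on $d$.

*Step 2: the distributions.* Let $x_{\rm out}=o_1+tU$, with $U$ uniform on $\mathbb S^{d-1}$ and $t$ uniform on $[b/2,b]$. Write $x=(x^\parallel,x^\perp)\in\mathbb R^2\times\mathbb R^{d-2}$ and define
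$$\pi(x)=(x^\parallel,|x^\perp|,0,\dots,0).$$
With probability $1-\delta$, an in-distribution example is an independent copy of $\pi(x_{\rm out})$ with label 1. With probability $\delta$, it is a uniformly chosen vertex with its label.

The classes lie in disjoint compact subsets of $\mathbb R^3\times\{0\}$ that do not depend on $d$. Functions in the Laplace RKHS on $\mathbb R^3$ extend to $\mathbb R^d$ with the same norm. So $B_*$ can be taken independent of $d$. The point $x_{\rm out}$ has a density, and it avoids $\mathcal X$ almost surely because $d\ge4$. This proves item 1.

*Step 3: the embeddings coincide.* With probability at least $1-3Ke^{-\delta n/(3K)}$, the sample contains all of $V$. The network $\theta^\circ$ is feasible for the whole sample and optimal for $V$. So every maximum-margin network for the sample is also optimal for $V$, and its backbone lies in the span of $\{\kappa(\cdot,v):v\in V\}$.

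Since $|\pi(x)-v|=|x-v|$ for all $v\in V$, we get $g_i\circ\pi=g_i$ in every layer. Thus the law of $(g_1,\dots,g_M)(x_{\rm in})$ is a mixture that gives weight $1-\delta$ to the law of $(g_1,\dots,g_M)(x_{\rm out})$. This proves item 2. ∎
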